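# Spillover Estimands for Studies with Strong Interference and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized experiments, contrasts of attributable effects can be interval estimated under unrestricted interference. We show that some spillover contrasts remain estimable when treatment is not randomized. We assume bounded outcomes, and treatments that are independent given an arbitrary hidden confounder, with unknown probabilities in a known range $[\eta,1-\eta]$. Under these assumptions we give finite-sample intervals for a contrast associated with any binary exposure.

The intervals shrink to a point, however small the fixed $\eta$, under three conditions: the exposures cannot be approximated using a bounded number of treatments, their overlap and the number of treatments obey polynomial bounds, and the marginal law of the treatments is a specified product law. Some condition of the first kind is necessary. For a threshold in the number of treated neighbors, no marginal law is needed. Given positivity, degrees of at least logarithmic size and limited overlap, the width for $N$ units is of order $(\log N)^{1/4}N^{-1/2}$, and this rate is optimal.

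## 1 Introduction

In studies of peer influence or collective choice, two difficulties tend to arrive together. A unit's outcome may respond to anyone's treatment, through mechanisms that nobody can model. Treatments may also be chosen for unmeasured reasons, which are shared among friends and which affect the outcomes.

Choi (2021) addressed the first difficulty for randomized experiments. His estimands are built from the attributable effect (Rosenbaum, 2001), a unit's observed outcome minus its outcome in a fixed counterfactual such as full control. A slope in a regression of these effects, such as $\tau$ in

$$\textit{Effect}_i\sim\tau\cdot\textit{Exposure}_i+\textit{controls},$$

can be interval estimated whatever the interference. For bounded outcomes, the essential assumption is a known randomization.

This paper asks what survives without that assumption. We let a hidden variable determine all potential outcomes and all treatment probabilities. We require only that each treatment retains some independent randomness, with probability between $\eta$ and $1-\eta$. This is the model used in sensitivity analysis (Rosenbaum, 2002), where it ordinarily yields bounds that stay wide in any sample size.

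The main result is that for a large class of spillovers, the bounds close. We fit the slope using weights that retain only the high-order interactions of the exposure, and prove the following.

1. **Any binary exposure** (Theorem 2). We give an interval with finite-sample coverage under arbitrary interference and any confounding of the above form. Its width tends to zero if the exposures are not approximately determined by boundedly many treatments. This width guarantee assumes that the marginal law of the treatments is a specified product law, and polynomial bounds on the overlap between exposures and on the number of treatments.

2. **Thresholds** (Theorem 1). If exposure means having enough treated neighbors, the marginal law may be unknown and dependent, as under homophily. Given positivity, comparable degrees of order at least $\log N$, and limited overlap between neighborhoods, the width is of order $(\log N)^{1/4}N^{-1/2}$.

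3. **Limits** (Theorem 3). This rate cannot be improved. For marginally fair coin flips and disjoint neighborhoods, the largest effect that confounding can imitate exactly tends to zero if and only if the number of treatments on which the exposure depends tends to infinity.

The reason is a mismatch between two rates of decay. Since each treatment carries independent noise, the correlation between the confounder and a $k$-way interaction of marginally independent treatments is at most $(1-2\eta)^k$. But a binary function that is spread over many inputs cannot have geometrically decaying interactions (Bourgain, 2002; Mossel et al., 2010). Part of the exposure is therefore beyond the reach of any confounder.

**Limitations.** Like Choi's, our estimands are relative effects under the realized assignment, and do not predict the result of a new policy. Their weights take both signs. They concern the effect of a binary exposure, and we do not identify a smooth dose-response curve or the effect of a unit's own treatment.

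Conditional independence permits homophily and common shocks, but in general excludes one unit's treatment causing another's. Theorem 2 proves consistency without a rate, and its construction may need very large samples. We have not optimized any constants.

### 1.1 Related Work

Inference under unrestricted interference has been developed for randomized experiments (Rosenbaum, 2007; Choi, 2021, 2024). In observational networks, homophily and contagion are generically confounded (Shalizi and Thomas, 2011). Existing responses assume that confounders are measured (Forastiere et al., 2021), use negative controls (Egami and Tchetgen Tchetgen, 2024), or report tests and bounds (Ver Steeg and Galstyan, 2013; VanderWeele et al., 2014; Clark, 2026).

The closest idea comes from regression discontinuity. Lee (2008) observed that noise in a running variable creates a local experiment. Eckles et al. (2025) base inference on such noise, for independent units and a known noise distribution, which may be binomial. Theorem 1 develops that idea for unknown noise distributions, overlapping neighborhoods and arbitrary interference.

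Theorem 2 needs no running variable. Narita and Yata (2021) treat general decision boundaries in a fixed number of continuous inputs, assuming continuity of the mean potential outcomes. Borusyak and Hull (2023) treat general functions of many shocks, assuming that the shocks are exogenous. We make neither assumption.

**Other related works.** Guan et al. (2023) assume that spatial confounding fades at high frequencies. Here the corresponding property follows from the assignment model. Our proofs use the theory of noise sensitivity (Benjamini et al., 1999; O'Donnell, 2014). Our estimate of the confounding bias uses a form of data fission (Leiner et al., 2025).

## 2 Basic Approach

We begin with thresholds, where the weights are explicit and the idea is easiest to see.

### 2.1 Attributable Effects under Hidden Confounding

There are $M$ treatments $X\in\{0,1\}^M$ and $N$ outcomes $Y_i=f_i(X)\in[0,1]$. The mappings $f_i$ are unknown and unrestricted. Let $\theta\in[0,1]^N$ be the outcomes in a counterfactual that does not involve $X$, for example $\theta_i=f_i(0,\dots,0)$. The attributable effect is $A_i=Y_i-\theta_i$.

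**Assumption 1.** *A hidden variable $U$ determines $f_1,\dots,f_N$ and $\theta$. Given $U$, the treatments are independent, with*

$$p_j=\mathbb P(X_j=1\mid U)\in[\eta,1-\eta].$$

*The constant $\eta\in(0,1/2)$ is known. The probabilities $p_j$ are unknown.*

We write $\rho=1-2\eta$. Each unit has an exposure $W_i=g_i(X)\in\{0,1\}$, where $g_i$ is a known function of the treatments in a nonempty set $B_i$. The exposures define the estimand and place no restriction on $f_i$. Let $\Delta$ be the largest number of sets $B_i$ that contain any one treatment.

Given weights $w_i=w_i(X)$, let $D=\sum_i w_iW_i$. The estimand and its estimate are

$$\tau=\frac1D\sum_{i=1}^N w_iA_i,\qquad \hat\tau=\frac1D\sum_{i=1}^N w_i\left(Y_i-\tfrac12\right).$$

Thus $\tau$ is the slope of effect on exposure, with $w$ as the instrument. It equals zero if nobody is affected, and equals $\beta$ if $A_i=\beta W_i$ for all $i$. The estimation error is

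$$\hat\tau-\tau=\frac1D\sum_{i=1}^N w_i\left(\theta_i-\tfrac12\right).\tag{1}$$

As Choi (2021) observed, an error of this form does not involve the interference. Our task is to control it without knowing $p$. If $D=0$ we make no claim, and count the interval as covering.

### 2.2 A Simple Estimand

Let $B_i$ be the neighbors of unit $i$, let $Z_i=\sum_{j\in B_i}X_j$, and let $W_i=1\{Z_i\ge c_i\}$ for an integer $c_i$. The observed network and thresholds may themselves be determined by $U$. For a bandwidth $h\ge1$, take

$$w_i=\varphi\!\left(\frac{Z_i-c_i+1/2}{h}\right),\qquad \varphi(u)=\sin(2u)\left(\frac{\sin(u/4)}{u/4}\right)^4 .$$

These weights are positive just above the threshold, negative just below it, and contain no low frequencies. Define

$$v_i=\frac{1}{\sqrt{\eta|B_i|}}\sum_{z\in\mathbb Z}\varphi\!\left(\frac{z+1/2}{h}\right)^2,\qquad V=\sum_{i,i'}\min\left\{\sqrt{v_iv_{i'}},\ \exp\!\left(-\frac{\eta\,|B_i\triangle B_{i'}|}{5h^2}\right)\right\},$$

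where $\triangle$ denotes symmetric difference. Theorem 1 is proved in Section A.2.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Given $U$, with probability at least $1-\alpha$, the estimand $\tau$ lies in*

$$\hat\tau\pm\frac{\sqrt{V/\alpha}}{2|D|}.$$

*(b) Let $N\to\infty$ with $\eta$, $\alpha$ and $\gamma>0$ fixed. Suppose that for some $d=d_N$ and $L=L_N$:*

1. *$\gamma d\le|B_i|\le d$ for all $i$, $\ d\ge10\log N/(\gamma\eta)$, and $\Delta\le N/\log N$;*
2. *for each $i$, at most $L$ units $i'$, counting $i$, have $|B_i\triangle B_{i'}|<\gamma d$;*
3. *with probability tending to one, at least $\gamma N$ units have $\gamma\le\mathbb P(W_i=1\mid U)\le1-\gamma$.*

*Take $h^2=\gamma\eta d/(10\log N)$. Then the interval has width*

$$O_P\!\left((\log N)^{1/4}\sqrt{L/N}\right).$$

*If also $A_i=\beta_iW_i$, with $\beta_i\in[-1,1]$ determined by $U$, then*

$$\tau=\frac{\sum_iq_i\beta_i}{\sum_iq_i}+o_P(1),\qquad q_i=\mathbb P(Z_i=c_i\mid U).$$

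### 2.3 Discussion

The conditions in (b) affect only precision and interpretation, and the width can be computed before looking at outcomes. Condition 3 is the usual positivity requirement, stated conditionally on the confounder. Condition 2 allows dense networks: $L=1$ whenever every two neighborhoods differ in a fixed fraction of their members.

If the exposure happens to describe the interference correctly, $\tau$ approaches an average of unit-level effects, weighted by the chance of sitting at the threshold. This is the analogue of the estimand of Lee (2008). Otherwise it remains a contrast of attributable effects. Since $|w_i|\le1$ and $|A_i|\le1$, at least $|\tau D|$ units were affected, as in the bound of Choi (2021).

## 3 General Case

We now allow arbitrary functions $g_i$. Our weights may then be biased for some values of $p$, so we estimate an upper bound on the bias from the treatments and include it in the interval.

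**Preliminaries.** Choose reference probabilities $\pi_j\in[\eta,1-\eta]$, and let $\pi$ also denote their product law. Coverage will not depend on this choice. Expand each exposure in the orthonormal basis for $\pi$:

$$g_i=\sum_{S\subseteq B_i}\hat g_i(S)\chi_S,\qquad \chi_S(x)=\prod_{j\in S}\frac{x_j-\pi_j}{\sqrt{\pi_j(1-\pi_j)}}.$$

For a set $R$ of treatments and a function $u$, define two averages of $u$ over random modifications of $x$. Both act independently on the coordinates in $R$ and leave the others alone.

- In $T^R_au(x)$, each coordinate is kept with probability $a$, and otherwise redrawn from $\pi$.
- In $F^Ru(x)$, each coordinate is flipped with probability $\eta$.

The operator $F^R$ is invertible, because $\eta<1/2$.

**Weights.** For an order $k\ge1$ and sets $R_i\subseteq B_i$, let

$$w_i=2^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\,T^{R_i}_{l\eta/k^2}\,g_i,\qquad \psi_i=(F^{R_i})^{-1}\!\left[(F^{R_i}w_i)^2\right].\tag{2}$$

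The finite difference removes every interaction involving fewer than $k$ members of $R_i$. The statistic $\psi_i(X)$ conservatively estimates the squared bias $(\mathbb E[w_i\mid U])^2$. Write $\bar\psi=N^{-1}\sum_i\psi_i(X)$.

**Tuning.** For each $k$, let

$$a_k=\frac1N\sum_{i=1}^N\ \max_{R\subseteq B_i}\ \sum_{S:\,|S\cap R|=k}\hat g_i(S)^2 .\tag{3}$$

The *default tuning* takes the largest $k\le\lceil\sqrt{\log N}\,\rceil$ with $a_k\ge\rho^k$, or $k=1$ if there is none. It takes each $R_i$ to attain the maximum in (3). This choice uses neither $X$ nor $Y$.

### 3.1 Estimation

For consistency, we require that a bounded number of treatments cannot explain all of the variation in exposure.

**Assumption 2.** *There is $r>0$ such that for every fixed $J$,*

$$\liminf_{N\to\infty}\ \frac1N\sum_{i=1}^N\ \min_{|C|\le J}\ \mathbb E_\pi\operatorname{Var}_\pi(W_i\mid X_C)\ \ge\ r .$$

For example, it suffices that under $\pi$ the exposure probabilities are bounded away from 0 and 1, and that the probability of $X_j$ being pivotal for $W_i$ tends to zero uniformly in $i,j$. Indeed, the variance explained by $X_C$ is at most the sum of these pivotal probabilities over $C$.

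Our main result is the following. It is proved in Section A.3.

**Theorem 2.** *Let Assumption 1 hold, and let $\lambda=\sqrt{2\Delta\log(3/\alpha)/N}$.*

*(a) For any exposures, reference law, order $k$ and sets $R_i$, the estimand $\tau$ lies in $\hat\tau\pm H$ with probability at least $1-\alpha$ given $U$, where*

$$H=\frac{N}{2|D|}\left(\lambda+\sqrt{\max(\bar\psi+\lambda,\,0)}\right).$$

*(b) Let $N\to\infty$ with $\eta$ and $\gamma>0$ fixed, where $\Delta\le N^{1-\gamma}$, $M\le N^{1/\gamma}$ and $\log(1/\alpha)\le N^{\gamma/2}$. Let the functions $g_i$ be nonrandom and satisfy Assumption 2. Suppose that the marginal law of $X$ is within $o(1)$ of $\pi$ in total variation. Then, with the default tuning,*

$$H\to0\quad\text{and}\quad\hat\tau-\tau\to0\qquad\text{in probability}.$$

*If also $A_i=\beta_iW_i$, with $(\beta_i)\in[-1,1]^N$ independent of $X$, then $\tau$ is within $o_P(1)$ of a convex combination of the $\beta_i$.*

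The condition on the marginal law does not say that treatment is unconfounded. It holds, for instance, if each unit has an independent hidden trait that sets its treatment probability to $\eta$ or $1-\eta$, and $\pi_j$ is the resulting marginal probability. Every $\theta_i$ may depend on all of the traits. In the terminology of Rosenbaum (2004), part (b) says that a nonzero constant effect of such an exposure has infinite design sensitivity.

The marginal law need not be known exactly. Given up to $\exp(N^{\gamma/3})$ candidate product laws, one may divide a fixed $\alpha$ among them and report the narrowest interval, together with its estimand. Coverage follows from a union bound. The width tends to zero if one candidate satisfies (b).

### 3.2 What Cannot Be Estimated

Let the sets $B_i$ be disjoint. Let each $g_i$ be a copy of one function $g$, which depends on every one of its $n\ge2$ arguments.

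For $0<\beta\le1/2$, let $\mathcal E_\beta$ be the randomized experiment in which treatments are fair coin flips and

$$\theta_i=1\{\zeta_i\le\tfrac12\},\qquad f_i(x)=1\{\zeta_i\le\tfrac12+\beta g_i(x)\}.$$

Here the $\zeta_i$ are independent and uniform on $[0,1]$, and independent of $X$. Exposure therefore raises each outcome probability by $\beta$. A *null model* is one that satisfies Assumption 1 with $f_i\equiv\theta_i$, so that treatment affects nobody.

**Theorem 3.**

*(a) If $\beta\le\rho^n/2$, some null model gives $(X,Y)$ the same law as $\mathcal E_\beta$.*

*(b) If $\beta>(\eta\log_2n)^{-1/2}$, no null model does.*

*(c) Fix $\eta$, let $g$ be the majority of an odd number $n=n_N$ of treatments, and let $r_N=(\log N)^{1/4}N^{-1/2}$. If $\beta=o(r_N)$, there are null models whose law of $(X,Y)$ is within $o(1)$ of that under $\mathcal E_\beta$ in total variation.*

Part (a) shows that Assumption 2 cannot simply be dropped. Part (c) shows that the rate in Theorem 1 is optimal when $L=1$. Section A.4 proves the theorem and this consequence.

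### 3.3 Computation

The proof of Lemma 3 writes $w_i$ and $\psi_i$ as signed averages over explicit random perturbations of $X$. They can therefore be simulated using only evaluations of $g_i$. If the simulations are independent across units, the resulting estimates are unbiased and bounded by one, and the proof of Theorem 2 applies unchanged.

The maximization in (3) may be hard. Any sets $R_i$ chosen without the data preserve coverage.

## 4 Examples

### 4.1 A Majority of Friends

Give each treatment unit an independent, fair hidden type $X^0_j\in\{0,1\}$, and let $p_j=\eta+\rho X_j^0$. Suppose that treatment affects nobody, and that $\theta_i$ is the majority type among the friends of unit $i$. Let $W_i$ be the majority treatment among those friends.

For large disjoint neighborhoods, the ordinary difference in means between exposed and unexposed units tends to $(2/\pi)\arcsin\rho$, by Sheppard's formula. At $\eta=0.1$ this is a spurious effect of 59 percentage points. If the neighborhood size is a sufficiently large multiple of $\log N$, the estimate of Theorem 1 converges to the true value, zero, at rate $r_N$.

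### 4.2 An Exposure without a Useful Running Variable

Suppose that a unit is served by many disjoint teams of size $m$, and is exposed if some team is entirely treated. Let $m\to\infty$, with the number of teams chosen to keep the exposure probability away from 0 and 1.

Comparing complete teams with teams that fall one short does not remove confounding. If a team's members share a hidden probability $p$, the ratio of these two chances is $p/(m(1-p))$, whose relative dependence on $p$ does not fade with $m$. However, each treatment is pivotal with vanishing probability. Assumption 2 therefore holds, and Theorem 2(b) applies under its remaining conditions.

## 5 Conclusions

Contrasts of attributable effects were introduced to avoid assumptions on interference. For binary exposures that aggregate many treatments, they can also avoid the assumption of a known randomization, provided that each treatment keeps some independent noise. For thresholds, under the conditions of Theorem 1 with $L$ bounded, the cost is a factor of $(\log N)^{1/4}$. It remains open which dependent marginal laws permit shrinking intervals for general exposures, and what the best general rates are.

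# Supplemental Material

## A Proofs

### A.1 Sums with Limited Overlap

We will use two standard bounds.

**Lemma 1.** *Let $X$ have independent coordinates, and let $u_i$ depend only on $X_{B_i}$. Then $\operatorname{Var}\sum_iu_i\le\Delta\sum_i\operatorname{Var}u_i$. If $|u_i|\le1$ for all $i$, then for $t>0$,*

$$\mathbb P\Big(\frac1N\sum_i(u_i-\mathbb Eu_i)\ge t\Big)\le e^{-Nt^2/(2\Delta)} .$$

*Proof.* Expand the $u_i$ in the product orthonormal basis. Each nonempty set $S$ lies in at most $\Delta$ of the $B_i$. Applying Cauchy–Schwarz to each coefficient of the sum gives the first claim.

The inequality of Finner (1992) states that $\mathbb E\prod_iG_i\le\prod_i(\mathbb EG_i^\Delta)^{1/\Delta}$ for nonnegative functions $G_i$ of $X_{B_i}$. With Hoeffding's lemma, it gives $\mathbb E\exp\{b\sum_i(u_i-\mathbb Eu_i)\}\le e^{N\Delta b^2/2}$. Apply Markov's inequality with $b=t/\Delta$. ∎

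### A.2 Proof of Theorem 1

All probabilities in this section are conditional on $U$.

**Lemma 2.** *Let $Z$ be a sum of $n\geq1$ independent Bernoulli variables with means in $[\eta,1-\eta]$. For every real $a$, integer $z$ and $h\ge1$,*

$$\Big|\mathbb E\varphi\Big(\frac{Z+a}h\Big)\Big|\le e^{-\eta n/(5h^2)},\qquad \mathbb P(Z=z)\le\frac1{\sqrt{\eta n}},\qquad|\mathbb P(Z=z+1)-\mathbb P(Z=z)|\le\frac2{\eta n}.$$

*Moreover, $\Lambda_h:=\sum_{z\ge0}\varphi((z+1/2)/h)\ge h/2$.*

*Proof.* Since $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$ and $2p(1-p)\ge\eta$,

$$|\mathbb Ee^{itZ}|\le\exp\{-\eta n\sin^2(t/2)\}.\tag{4}$$

For $|t|\le\pi$ this is at most $e^{-\eta nt^2/\pi^2}$. Fourier inversion bounds the mass function by $\sqrt\pi/(2\sqrt{\eta n})$ and its differences by $\pi/(2\eta n)$. This gives the second and third inequalities.

Let $\Xi$ be 2 plus the sum of four independent uniform variables on $[-1/4,1/4]$. Then $\Xi\in[1,3]$ and $\varphi(u)=\mathbb E\sin(\Xi u)$. For $h\ge1$,

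$$\sin^2\frac{\Xi}{2h}\ge\sin^2\frac1{2h}\ge\frac1{5h^2}.$$

Applying (4) at $t=\Xi/h$ gives the first inequality.

Finally, as $b\uparrow1$, the sum $\sum_{z\ge0}b^z\sin(t(z+1/2))$ converges to $1/(2\sin(t/2))$, uniformly for $t\in[1/h,3/h]$. The series defining $\Lambda_h$ converges absolutely. Hence

$$\Lambda_h=\mathbb E\frac1{2\sin(\Xi/(2h))}\ge\mathbb E\frac h\Xi\ge\frac h2 .\qquad∎$$

*Proof of Theorem 1(a).* The bound on the mass function gives $\mathbb Ew_i^2\le v_i$, so $|\mathbb Ew_iw_{i'}|\le\sqrt{v_iv_{i'}}$.

Given the treatments in $B_i\cap B_{i'}$, the weights $w_i$ and $w_{i'}$ are independent. Apply the first inequality of Lemma 2 to the sums over $B_i\setminus B_{i'}$ and $B_{i'}\setminus B_i$, using $|\varphi|\le1$ for an empty sum. This gives

$$|\mathbb Ew_iw_{i'}|\le\exp\{-\eta|B_i\triangle B_{i'}|/(5h^2)\}.$$

As $\theta$ is fixed given $U$, the sum in (1) has second moment at most $V/4$. Markov's inequality completes the proof. ∎

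*Proof of Theorem 1(b).* Constants may depend on $\eta$ and $\gamma$. Work on the event in condition 3, and put $\ell=h/\sqrt d\asymp(\log N)^{-1/2}$. Since $|\varphi(u)|\le\min(1,256u^{-4})$,

$$\sum_z\varphi\Big(\frac{z+1/2}h\Big)^2=O(h),\qquad\sum_z|z|\,\Big|\varphi\Big(\frac{z+1/2}h\Big)\Big|=O(h^2).$$

Thus $v_i=O(\ell)$. Each pair with $|B_i\triangle B_{i'}|\ge\gamma d$ contributes at most $N^{-2}$ to $V$. Hence $V=O(NL\ell)$.

Next we bound $q_i$ from below for a unit in condition 3. The law of $Z_i$ is log-concave, and so unimodal. Its mass function is therefore at most $q_i$ throughout one of the sets $\{z\ge c_i\}$ and $\{z<c_i\}$. That set has probability at least $\gamma$. By Chebyshev's inequality, all but $\gamma/2$ of the total mass lies on at most $\sqrt{2d/\gamma}+1$ integers. So $q_i\ge c/\sqrt d$ for a constant $c>0$, and

$$\Lambda_h\sum_iq_i\ge c'N\ell\tag{5}$$

for a constant $c'>0$.

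By the bound on differences in Lemma 2, every unit satisfies $\mathbb Ew_iW_i=\Lambda_hq_i+O(\ell^2)$. For fixed $\beta_i\in[-1,1]$, Lemma 1 gives

$$\operatorname{Var}\sum_i\beta_iw_iW_i\le\Delta\sum_iv_i=o(N^2\ell^2).$$

Therefore

$$\sum_i\beta_iw_iW_i=\Lambda_h\sum_iq_i\beta_i+o_P(N\ell).\tag{6}$$

Taking $\beta_i\equiv1$ and using (5) gives $D\ge c'N\ell/2$ with probability tending to one. The width is then $O_P(\sqrt{L/(N\ell)})$, as claimed. The statement about $\tau$ follows by dividing (6) by its version for $\beta_i\equiv1$. ∎

### A.3 Proof of Theorem 2

Lemma 3 shows that the bias can be bounded from the observed treatments. Lemma 4 shows that Assumption 2 forces high-order interactions. We write $\mathbb E_p$ for expectation under the product law with means $p$.

**Lemma 3.** *The functions in (2) satisfy:*

1. *$|w_i|\le1$ and $|\psi_i|\le1$;*
2. *$\mathbb E_p\psi_i\ge(\mathbb E_pw_i)^2$ for every $p\in[\eta,1-\eta]^M$;*
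3. *$\mathbb E_\pi\psi_i\le\sum_S\rho^{2|S\cap R_i|}\,\hat w_i(S)^2$.*

*Proof.* Drop the index $i$ and the superscript $R$.

*Part 1.* The coefficients in (2) have absolute sum one, so $|w|\le1$. For $\psi$, it then suffices to show that

$$0\le F^{-1}\big[(FT_ag)(FT_bg)\big]\le1\qquad\text{for }a,b\in[0,\eta].\tag{7}$$

The value $FT_ag(x)$ is the mean of $g$ when each coordinate $j\in R$ is drawn independently from the Bernoulli law $q^a_{j,x_j}$ with mean

$$a(\eta+\rho x_j)+(1-a)\pi_j .$$

The laws $q^a_{j,0}$ and $q^a_{j,1}$ give each value probability at least $\eta$, and these probabilities differ by $a\rho\le\eta\rho$. Their likelihood ratio, in either direction, is thus at most $1+\rho$.

The product in (7) equals $\mathbb E[g(X')g(X'')]$. Here the pairs $(X'_j,X''_j)$ for $j\in R$ are independent with laws $Q_{j,x_j}=q^a_{j,x_j}\otimes q^b_{j,x_j}$, and both vectors agree with $x$ outside $R$. The operator $F^{-1}$ acts one coordinate at a time, replacing $Q_{j,x_j}$ by

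$$\frac{(1-\eta)\,Q_{j,x_j}-\eta\,Q_{j,1-x_j}}{\rho}.$$

This measure has total mass one. It is nonnegative, because

$$\eta(1+\rho)^2=4\eta(1-\eta)^2\le1-\eta .$$

So the expression in (7) is again a mean of $g(X')g(X'')$ under a probability law, which proves (7).

*Part 2.* Let $p^0_j=(p_j-\eta)/\rho\in[0,1]$ for $j\in R$, and $p_j^0=p_j$ otherwise. Then $\mathbb E_pu=\mathbb E_{p^0}Fu$ for every $u$. Hence

$$\mathbb E_p\psi=\mathbb E_{p^0}(Fw)^2\ge(\mathbb E_{p^0}Fw)^2=(\mathbb E_pw)^2 .$$

*Part 3.* Take $p=\pi$. For $j\in R$,

$$F\chi_{\{j\}}(x)=\frac{\rho\,(x_j-\pi_j^0)}{\sqrt{\pi_j(1-\pi_j)}}.$$

Under $\pi^0$ this has mean zero. Its variance is at most $\rho^2$, since $|\pi_j^0-1/2|\ge|\pi_j-1/2|$. Thus the functions $F\chi_S$ are orthogonal under $\pi^0$, with squared norms at most $\rho^{2|S\cap R|}$. Expanding $\mathbb E_{\pi^0}(Fw)^2$ proves the claim. ∎

We will use the Majority Is Stablest theorem in the following form.

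**Theorem A** (Mossel et al., 2010, Theorem 4.4). *For all $\epsilon\in(0,1)$, $\delta>0$ and $\eta>0$, there exist $n_0$ and $\delta_0>0$ with the following property. Let $\pi$ be any product law with $\pi_j\in[\eta,1-\eta]$, and let $g:\{0,1\}^M\to[0,1]$ have mean $\mu$. If*

$$I_j(g):=\sum_{S\ni j,\ |S|\le n_0}\hat g(S)^2\le\delta_0\quad\text{for all }j,$$

*then*

$$\sum_S(1-\epsilon)^{|S|}\hat g(S)^2\le\mathbb P(G\le t,\ G'\le t)+\delta .$$

*Here $G,G'$ are jointly normal and standard, with correlation $1-\epsilon$, and $\mathbb P(G\le t)=\mu$.*

Define the noise sensitivity

$$\nu_\epsilon(g)=\sum_S\big(1-(1-\epsilon)^{|S|}\big)\hat g(S)^2 .$$

The next lemma is a version of the junta theorem of Bourgain (2002). We derive it from Theorem A, using the rotation argument of Kindler et al. (2018) and the regularity argument of Jones (2016).

**Lemma 4.** *For all $\epsilon\in(0,1)$ and $\delta>0$, there is $J=J(\epsilon,\delta,\eta)$ such that every $\{0,1\}$-valued $g$ satisfies*

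$$\nu_\epsilon(g)\ge\frac{\sqrt\epsilon}3\,\min_{|C|\le J}\mathbb E_\pi\operatorname{Var}_\pi(g\mid X_C)-2\delta .$$

*Proof.* First suppose that $I_j(g)\le\delta_0$ for all $j$. Since $\sum_S\hat g(S)^2=\mu$, Theorem A gives $\nu_\epsilon(g)\ge\mathbb P(G\le t<G')-\delta$.

Let $\vartheta=\arccos(1-\epsilon)\ge\sqrt{2\epsilon}$. One standard normal variable can be rotated into an independent one in at most $3/\sqrt\epsilon$ equal steps, each of angle at most $\vartheta$. The probability that a step crosses $t$ upward increases with its angle. A union bound therefore gives $\mu(1-\mu)\le(3/\sqrt\epsilon)\,\mathbb P(G\le t<G')$, and so

$$\nu_\epsilon(g)\ge\frac{\sqrt\epsilon}3\operatorname{Var}_\pi g-\delta .\tag{8}$$

For general $g$, let $\Phi_a(g)=\sum_Sa^{|S|}\hat g(S)^2\in[0,1]$ for $a\in(0,1)$. Revealing $X_j$ and restricting $g$ accordingly gives

$$\mathbb E\,\Phi_a(g|_{X_j})=\sum_Sa^{|S\setminus\{j\}|}\hat g(S)^2\ge\Phi_a(g).\tag{9}$$

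For $a=1/2$, the increase is at least $2^{-n_0}I_j(g)$.

Repeatedly reveal a coordinate with $I_j>\delta_0$ for the current restriction, until none remains. By (9), the expected number of steps is at most $2^{n_0}/\delta_0$. Stop after at most $n_1=\lceil2^{n_0}/(\delta_0\delta)\rceil$ steps. By Markov's inequality, the final restriction $g^*$ satisfies (8) with probability at least $1-\delta$.

The resulting decision tree uses a set $C$ of at most $J=2^{n_1}$ coordinates, and $\mathbb E\operatorname{Var}_\pi g^*\ge\mathbb E_\pi\operatorname{Var}_\pi(g\mid X_C)$. Also, (9) with $a=1-\epsilon$ gives $\nu_\epsilon(g)\ge\mathbb E\,\nu_\epsilon(g^*)$. Averaging (8), and using $\nu_\epsilon\ge0$ on the exceptional event, proves the lemma. ∎

*Proof of Theorem 2(a).* Condition on $U$. Apply Lemma 1 to each of the three families $(2\theta_i-1)w_i$, $\ -(2\theta_i-1)w_i$ and $-\psi_i$, which are bounded by one by Lemma 3. With probability at least $1-\alpha$,

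$$\Big|\frac1N\sum_i(2\theta_i-1)w_i\Big|\le\lambda+\frac1N\sum_i|\mathbb E_pw_i|\qquad\text{and}\qquad\frac1N\sum_i\mathbb E_p\psi_i\le\bar\psi+\lambda .$$

By Cauchy–Schwarz and part 2 of Lemma 3,

$$\frac1N\sum_i|\mathbb E_pw_i|\le\Big(\frac1N\sum_i\mathbb E_p\psi_i\Big)^{1/2}.$$

Substituting in (1) gives $|\hat\tau-\tau|\le H$. ∎

*Proof of Theorem 2(b).* There are three steps.

**1. The default order tends to infinity.** Let $K=\lceil\sqrt{\log N}\,\rceil$ and

$$\omega_n=\frac1N\sum_i\sum_{|S|=n}\hat g_i(S)^2,$$

so that $\sum_n\omega_n\le1$. In (3), choose $R$ at random, including each treatment with probability $u$. This shows that for all $k$ and all $u\in[0,1]$,

$$a_k\ge\sum_{n\ge k}\omega_n\binom nku^k(1-u)^{n-k}.\tag{10}$$

In particular, $u=1$ gives $a_k\ge\omega_k$.

For $K\le n\le M$, the integral of $\binom nKu^{K-1}(1-u)^{n-K}$ over $[0,1]$ equals $1/K$. The range $u\le1/(2M)$ contributes at most $1/(2K)$. Integrating (10) against $du/u$ over $[1/(2M),1]$ therefore gives

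$$\sum_{n\ge K}\omega_n\le2K\log(2M)\,a_K .\tag{11}$$

Suppose that the default order stays below some $k_0$ along a subsequence. Then $a_k<\rho^k$ for $k_0\le k\le K$. Since $M\le N^{1/\gamma}$, the right side of (11) tends to zero. For each fixed $\epsilon$, it follows that

$$\frac1N\sum_i\nu_\epsilon(g_i)\le\sum_n\min(n\epsilon,1)\,\omega_n\le\epsilon\Big(k_0+\sum_{n\ge1}n\rho^n\Big)+o(1).$$

Lemma 4 and Assumption 2 show, on letting $\delta\downarrow0$, that the lower limit of the left side is at least $r\sqrt\epsilon/3$. For small $\epsilon$ this is a contradiction. Hence the default order satisfies $k\to\infty$, and $a_k\ge\rho^k$ for all large $N$.

**2. Signal and bias under $\pi$.** Since $T^R_a\chi_S=a^{|S\cap R|}\chi_S$, we have $\hat w_i(S)=m(|S\cap R_i|)\,\hat g_i(S)$, where

$$m(n)=2^{-k}\Big(\frac\eta{k^2}\Big)^n\sum_{l=0}^k(-1)^{k-l}\binom kl\,l^n .$$

The sum counts surjections from an $n$-set onto a $k$-set. It is zero for $n<k$ and equals $k!$ for $n=k$. For $n=k+j$, it is at most $\binom{k+j}k\,k!\,k^j\le k!\,(k(k+1))^j$. As $\eta(k+1)/k\le1$,

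$$0\le m(n)\le m(k),\qquad m(k)=k!\Big(\frac\eta{2k^2}\Big)^k\ge\Big(\frac\eta{2ek}\Big)^k .$$

Let $s_i=\mathbb E_\pi w_iW_i=\sum_Sm(|S\cap R_i|)\,\hat g_i(S)^2\ge0$, and let $s=N^{-1}\sum_is_i$. The choice of $R_i$ and part 3 of Lemma 3 give

$$s\ge m(k)\,a_k\ge m(k)\rho^k,\qquad\mathbb E_\pi\bar\psi\le\rho^{2k}m(k)\,s\le\rho^ks^2 .\tag{12}$$

Since $k\le K$, we also have $s\ge N^{-o(1)}$.

**3. Putting it together.** The half-width $H$ is a function of $X$ alone. By the total variation condition, we may take $X$ to have law $\pi$ when bounding it. Lemma 1 gives

$$D/N=s+O_P(\lambda),\qquad\bar\psi=\mathbb E_\pi\bar\psi+O_P(\lambda).$$

Moreover $\lambda=O(N^{-\gamma/4})$, so $\sqrt\lambda/s\to0$. By (12),

$$H\le\frac{\rho^{k/2}s+O_P(\sqrt\lambda)}{2s\,(1+o_P(1))}\longrightarrow0 .$$

The weights do not depend on $\alpha$. Applying this conclusion and part (a) with $\alpha=1/N$ shows that $\hat\tau-\tau\to0$ in probability.

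For the last claim, condition on $(\beta_i)$, which leaves the law of $X$ unchanged. Lemma 1 applied to $\beta_iw_iW_i$ gives $\tau=\sum_is_i\beta_i/\sum_is_i+o_P(1)$. ∎

### A.4 Proof of Theorem 3

Let $F$ flip every coordinate with probability $\eta$. Norms and Fourier coefficients now refer to the uniform law. We use three published facts.

- If a Boolean function depends on $n$ variables, and $\sigma$ is the largest number of pivotal coordinates at any one input, then $n\le\sigma4^\sigma$ (Simon, 1983).
- A polynomial $u$ of degree at most $k$ satisfies $\|u\|_4\le3^{k/2}\|u\|_2$ (Bonami's lemma; O'Donnell, 2014, Section 9.1).
- Majority satisfies $\sum_{|S|>k}\hat g(S)^2\le Ck^{-1/2}$, with $C$ independent of $n$ (O'Donnell, 2014, Sections 5.3 and 5.5).

We also use one construction. Given $t:\{0,1\}^n\to[-1/2,1/2]$, let $U=(X^0,\zeta)$, where $X^0$ is uniform on $\{0,1\}^M$ and independent of $\zeta$. Set

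$$p_j=\eta+\rho X^0_j,\qquad f_i\equiv\theta_i=1\{\zeta_i\le\tfrac12+t(X^0_{B_i})\}.$$

This is a null model. Its treatments are marginally fair coin flips. Given $X$, its outcomes are independent, with

$$\mathbb P(Y_i=1\mid X)=\tfrac12+Ft(X_{B_i}).\tag{13}$$

*Proof of (a).* On each coordinate, $F^{-1}$ multiplies the supremum norm by at most $1/\rho$. So $t=\beta F^{-1}g$ satisfies $|t|\le\beta\rho^{-n}\le1/2$, and (13) matches $\mathcal E_\beta$. ∎

*Proof of (b).* Suppose that some null model matches $\mathcal E_\beta$. We can generate its treatments by drawing independent bits $X^0_j$ with means $(p_j-\eta)/\rho$ given $U$, and then flipping each with probability $\eta$. Since $F$ is invertible and $X$ is uniform, $X^0$ is uniform. With $u(x)=\mathbb E[\theta_1\mid X^0=x]\in[0,1]$, it follows that

$$Fu=\mathbb E[Y_1\mid X=\cdot\,]=\tfrac12+\beta g_1 .$$

Fix $x$ at which $g_1$ has $\sigma$ pivotal coordinates, and let $x^{(j)}$ be $x$ with coordinate $j$ flipped. Let $\ell_j$ be the likelihood ratio of the law of $X^0$ given $X=x^{(j)}$ to its law given $X=x$. Under the latter law, the $\ell_j$ are independent, with mean one and variance $\rho^2/(\eta(1-\eta))\le1/\eta$. Also,

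$$Fu(x^{(j)})-Fu(x)=\operatorname{Cov}\big(u(X^0),\ell_j\big).$$

Since $\operatorname{Var}u(X^0)\le1/4$, Bessel's inequality gives $\sigma\beta^2\le1/(4\eta)$. Simon's bound gives $n\le8^\sigma$. Hence $\beta^2\le3/(4\eta\log_2n)$, which contradicts the hypothesis. ∎

*Proof of (c).* Let $k=\lfloor\log N/(8\log(\sqrt3/\rho))\rfloor$, and let $g^{\le k}$ be the part of $g$ of degree at most $k$. Put $t_0=\beta F^{-1}g^{\le k}$, and let $t$ be $t_0$ clipped to $[-1/4,1/4]$. By Bonami's lemma,

$$\|t-t_0\|_2^2\le16\|t_0\|_4^4\le16\beta^4(\sqrt3/\rho)^{4k}\le16\beta^4\sqrt N .$$

As $F$ is a contraction,

$$\|Ft-\beta g\|_2^2\le2C\beta^2k^{-1/2}+32\beta^4\sqrt N=o(1/N).$$

The probabilities in (13) lie in $[1/4,3/4]$. The Kullback–Leibler divergence of $\mathcal E_\beta$ from this null model is therefore at most $\frac{16}3N\|Ft-\beta g\|_2^2=o(1)$. Pinsker's inequality completes the proof. ∎

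**Optimality of the rate in Theorem 1.** Take $n/\log N$ large. Both models then satisfy conditions 1–3 of Theorem 1(b), with $L=1$ and some $\gamma$ depending on $\eta$. To check condition 3 for the null model, note that with probability tending to one, at least half of the units have

$$\Big|\sum_{j\in B_i}X_j^0-n/2\Big|\le\sqrt n .$$

For these units, the Berry–Esseen theorem bounds $\mathbb P(W_i=1\mid U)$ away from 0 and 1.

In the null model, $\tau=0$. In $\mathcal E_\beta$, we have $A_i=b_iW_i$, where the $b_i$ are independent Bernoulli$(\beta)$ variables that are independent of $X$. Given $X$, the estimand $\tau$ then has mean $\beta$ and variance at most $\beta\sum_iw_i^2/D^2=O_P(\beta r_N^2)$. So $\tau=\beta(1+o_P(1))$ whenever $r_N^2\ll\beta\ll r_N$.

Consider any interval with coverage $1-\alpha$ in both models. By part (c), under $\mathcal E_\beta$ it contains both $0$ and $\tau$ with probability at least $1-2\alpha-o(1)$. For $\alpha<1/2$, it follows that no valid interval attains a rate $o(r_N)$ uniformly over these models.
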